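# A short proof of asymptotic normality for the beta kernel splicing point estimator, with a corrected bias term

Claude

*Autonomous unpublished manuscript*

**Keywords:** Beta kernel; Cauchy's estimate; Data transformation; Density jump; Splicing point

## Abstract

Funke and Hirukawa (2026b) locate a jump at $t_0$ in a loss density by mapping the data into $[0,1]$ with a transformation $T$ and maximizing the absolute difference of two shifted beta kernel estimates. We give a short, self-contained proof that this estimator is strongly consistent and asymptotically normal. The observations are i.i.d., and the transformed density is bounded and, once the jump is removed, continuous at every point of the search interval and differentiable at the jump location. The nonrandom smoothing parameter $b$ and shift $\Delta$ need only satisfy $b\to0$, $\Delta/b^{1/2}\to0$ and $nb^{1/2}/\ln n\to\infty$. The proof rests on one Gaussian approximation of the kernel at complex design points and one exact identity. It confirms the published rate and variance, but shows that the factor $1-T(t_0)/2$ in the published bias must be replaced by $2T(t_0)-1$. The limit theorem as printed holds if and only if $T(t_0)=4/5$ or $nb^{3/2}\to0$.

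## 1. Introduction

Insurance losses are often described by one distribution for ordinary claims and another for large ones. The value at which the two meet is called the splicing point. If the density jumps there, this point can be estimated without specifying either distribution.

Kernel estimation of jump locations has been studied by Müller (1992) for regression curves and by Chu and Cheng (1996) for densities, among others. Funke and Hirukawa (2026a) treat splicing points in this way using shifted gamma kernels. Funke and Hirukawa (2026b), henceforth FH, first map the data into the unit interval and then use the beta kernel of Chen (1999). Their Theorem 1 asserts strong consistency, and their main result, Theorem 2, asserts asymptotic normality. As FH describe it, the proof develops a normal approximation to the incomplete beta function ratio and combines it with results from the gamma kernel paper. It then shows that a uniform approximation to the objective function has a unique maximum, and approximates the bias and variance. We know of no other proof. The details are in an online supplement that we have not seen, so our comparisons refer to the article itself.

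This note proves both results by a single argument. The beta kernel is holomorphic in its design point. By Cauchy's estimate, an approximation that holds on a complex disc can therefore be differenced and differentiated with no further work. A first-order approximation of the kernel thus locates the maximizer and gives the curvature and the variance. The bias would ordinarily need a second-order expansion, but here it follows from an exact identity. We use no Stirling series, no polygamma functions, and no separate moment or concentration bounds for successive derivatives of the kernel.

The argument also shows that FH's Theorem 2 is not correct as printed, because its bias coefficient is wrong. We prove it with the correct coefficient for every tuning sequence that FH allow, and we determine exactly when the printed version is true. Their Theorem 1 is obtained with a sharper rate.

Section 2 recalls the estimator. Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the Appendix.

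Several ingredients are borrowed. Lemma A1 is an instance of Laplace's method; for real parameters, Ouimet (2022) gives a finer expansion of Dirichlet densities based on Stirling's formula. Differentiating asymptotic formulas by Cauchy's estimate is a classical device (Olver, 1974, Chapter 1). Lemma A2 uses the standard grid argument for uniform convergence; see Hirukawa et al. (2022) for uniform rates with beta kernels. Lemma A3 comes from known recurrences of the incomplete beta function (Olver et al., 2010, Section 8.17). Linearizing the first-order condition follows Parzen's (1962) analysis of the sample mode. Our contribution is to combine these tools and to correct the bias.

Throughout, limits are taken as $n\to\infty$, and "a.s." means almost surely. Derivatives are written $G'$, $G''$ or $G^{(j)}$, and one-sided limits $G(c^\pm)$. The symbols $\mathbf 1\{\cdot\}$ and $B(\cdot,\cdot)$ denote the indicator and beta functions. The letter $C$ is a finite constant that may change from line to line and depends only on the density, the transformation and the search interval.

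## 2. Methodology

### 2.1. Setup and data transformation

Let the loss $X\ge0$ have a density $f_X$ with a jump $d_0:=f_X(t_0^-)-f_X(t_0^+)\ne0$. The point $t_0$ is interior to a known interval $I_0=[\underline t,\bar t]\subset(0,\infty)$. Given a known increasing map $T:\mathbb R_+\to[0,1]$, put $Y:=T(X)$, $I_T:=T(I_0)$ and $t_T:=T(t_0)$. The density of $Y$ satisfies

$$f_Y(t_T^\pm)=\frac{f_X(t_0^\pm)}{T'(t_0)},\qquad d_T:=f_Y(t_T^-)-f_Y(t_T^+)=\frac{d_0}{T'(t_0)}. \tag{1}$$

Define $g_Y$ on $[0,1]$ by removing the jump:

$$f_Y(y)=g_Y(y)+d_T\mathbf 1\{y<t_T\}. \tag{2}$$

### 2.2. Estimation procedure

For $b>0$ and $Y_i:=T(X_i)$, the beta kernel and the associated density estimator are

$$K_y(u):=\frac{u^{y/b}(1-u)^{(1-y)/b}}{B\{y/b+1,(1-y)/b+1\}}\mathbf 1\{0<u<1\},\qquad \hat f(y):=\frac1n\sum_{i=1}^nK_y(Y_i).$$

For a shift $\Delta>0$, FH's diagnostic function is $\hat J(y):=\hat f(y-\Delta)-\hat f(y+\Delta)$. Let $\hat t_T$ be any measurable maximizer of $|\hat J|$ on $I_T$. The estimator of $t_0$ is $\hat t_B:=T^{-1}(\hat t_T)$.

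## 3. Large-sample properties

### 3.1. Regularity conditions

**Assumption 1.** $X_1,X_2,\dots$ are independent copies of $X$.

**Assumption 2.** $Y$ has a bounded density $f_Y$. The function $g_Y:[0,1]\to\mathbb R$ is continuous at each point of $I_T$ and differentiable at $t_T$.

**Assumption 3.** $T$ is strictly increasing, it is continuously differentiable on $(0,\infty)$, and $T'>0$ on $I_0$.

**Assumption 4.** The sequences $b,\Delta>0$ are nonrandom, and

$$b+\frac{\Delta}{b^{1/2}}+\frac{\ln n}{nb^{1/2}}\to0 .$$

Each condition is implied by FH's assumption with the same number. In particular, FH require $g_Y''$ to be bounded on $[0,1]$ and $g_Y^{(3)}$ to be Lipschitz on $I_T$. They display (2) on $I_T$ while assuming that $g_Y$ is smooth on $[0,1]$, and we read (2) as holding across the endpoints of $I_T$. Without this reading, $f_Y$ could have a second and larger jump at an endpoint of the search interval.

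As for Assumption 4, FH's conditions include $b\to0$ and, for some $\delta_1,\delta_2>0$,

$$b^{3/4}=o(\Delta),\qquad \Delta=o(b^{1/2+\delta_1}),\qquad b^{1/2-4\delta_1}=o(n^{1-\delta_2}\Delta^2).$$

The second relation gives $\Delta/b^{1/2}\to0$. Combining it with the first and with the third gives, respectively,

$$\delta_1<\frac14\qquad\text{and}\qquad\frac{\ln n}{nb^{1/2}}=o(b^{6\delta_1}). \tag{3}$$

### 3.2. Consistency and asymptotic normality

**Theorem 1** (*Strong Consistency*). *If Assumptions 1–4 hold, then*

$$|\hat t_B-t_0|=O\left(b+\sqrt{\frac{b^{1/2}\ln n}{n}}\right)\quad a.s.$$

Under FH's conditions, (3) makes this bound $o(b^{1/2+\delta_1})$. Their Theorem 1, which asserts the rate $O(b^{1/2+\delta_1})$, follows.

**Theorem 2** (*Asymptotic Normality*). *If Assumptions 1–4 hold, then*

$$\sqrt{\frac n{b^{1/2}}}\Big[\hat t_B-t_0-\{c_B+o_p(1)\}b\Big]\xrightarrow{d}N(0,V_B),$$

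*where*

$$c_B:=\frac{2T(t_0)-1}{T'(t_0)},\qquad V_B:=\frac{3\sqrt\pi\sqrt{T(t_0)\{1-T(t_0)\}}}{4d_0^2\,T'(t_0)}\cdot\frac{f_X(t_0^-)+f_X(t_0^+)}2 .$$

The normalization and $V_B$ are those of FH. Their statement, however, reads

$$\sqrt{\frac n{b^{1/2}}}\Big[\hat t_B-t_0-c_{FH}\,b\{1+o_p(1)\}\Big]\xrightarrow{d}N(0,V_B),\qquad c_{FH}:=\frac{1-T(t_0)/2}{T'(t_0)}. \tag{4}$$

**Corollary 1.** *Under Assumptions 1–4, statement (4) holds for some choice of the $o_p(1)$ term if and only if $T(t_0)=4/5$ or $nb^{3/2}\to0$.*

**Remark 1.** The difference matters when $b$ is of order $n^{-2/3}$, as in FH's numerical work. Take $I_0=[3,5]$, $t_0=4$, $T(x)=x/(4+x)$ and $f_Y(y)=1/2+\mathbf 1\{y<1/2\}$, with $b=n^{-2/3}$ and $\Delta=b^{0.55}$. All of FH's assumptions hold, with $\delta_1=\delta_2=0.01$ and $\kappa=1/2$ in their notation. Theorem 2 gives

$$n^{2/3}(\hat t_B-4)\xrightarrow{d}N(0,96\sqrt\pi),$$

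whereas (4) would make the limiting mean $12$.

**Remark 2.** Symmetry provides a check that does not depend on our proof. Since $K_y(u)=K_{1-y}(1-u)$, reflecting the transformed data and $I_T$ about $1/2$ reverses the sign of $\hat t_T-t_T$. A bias coefficient for $\hat t_T$ that depends only on $t_T$ must therefore change sign under $t_T\mapsto1-t_T$. The coefficient $2t_T-1$ does so, while $1-t_T/2$ is always positive. The correct value also has a simple meaning: $t_T+(2t_T-1)b$ is the design point at which the kernel has mean $t_T$.

## 4. Conclusion

Under Assumptions 1–4, the limit theory of the shifted beta estimator follows from one kernel approximation, one concentration bound and one identity. FH's convergence rate and variance are confirmed, so the estimator converges faster than $n^{-1/2}$ when, in addition, $b=o(n^{-1/2})$. The bias term of order $b$ is $\{2T(t_0)-1\}b/T'(t_0)$. Because FH's transformations send the midpoint of $I_0$ to $1/2$, this term vanishes when the splicing point is at that midpoint.

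## Appendix A. Technical proofs

### A.1. Preliminaries

Assumptions 1–4 are in force and $n$ is sufficiently large. Write $t,d,f,g$ for $t_T,d_T,f_Y,g_Y$. Set $f=0$ outside $[0,1]$ and extend $g$ to $\mathbb R$ by (2), so that both are bounded. By Assumption 3, $I_T$ is a compact subinterval of $(0,1)$ with $t$ in its interior. Put

$$h:=b^{1/2},\qquad \epsilon:=\frac\Delta h,\qquad r:=\sqrt{\frac{\ln n}{nh}} .$$

Assumption 4 says that all three tend to zero.

Let $v(y):=y(1-y)\le1/4$. Denote by $\phi_y$ and $\Phi_y$ the density and distribution function of $N(0,v(y))$, extended to entire functions, and drop the subscript when $y=t$. For real $a$, the formulas

$$\int_{\mathbb R}\phi_y(w-z)\,dw=1,\qquad\int_{\mathbb R} w\,\phi_y(w-z)\,dw=z,\qquad\int_{-\infty}^a\phi_y(w-z)\,dw=\Phi_y(a-z)$$

extend from real to complex $z$ by analytic continuation.

The definition of $K_\zeta(u)$ makes sense for complex $\zeta$ with $0<\operatorname{Re}\zeta<1$, because $B(p,q)=\Gamma(p)\Gamma(q)/\Gamma(p+q)$ has no zeros when $\operatorname{Re}p,\operatorname{Re}q>0$. On this strip $\int K_\zeta(u)\,du=1$. Moreover, $K_\zeta(u)$ is holomorphic in $\zeta$, and locally bounded in $\zeta$ uniformly in $u$. Hence $\hat f(\zeta)$ is holomorphic, and so is the integral of $K_\zeta$ against any bounded function, with differentiation allowed under the integral sign.

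Define the difference operator

$$DG(z):=\frac{G(z-\epsilon)-G(z+\epsilon)}{2\epsilon}=-\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}G'(z+s)\,ds .$$

It sends $z\mapsto\hat f(y+hz)$ to $z\mapsto\hat J(y+hz)/(2\epsilon)$. If $G$ is holomorphic and $|G|\le\eta$ on $|z|<2$, then Cauchy's estimate gives, for $j\ge0$ and $\epsilon\le1/2$,

$$|G^{(j)}|\le j!\,\eta\ \text{ on }[-1,1],\qquad |(DG)^{(j)}|\le(j+1)!\,\eta\ \text{ on }[-\tfrac12,\tfrac12]. \tag{A.1}$$

We also use two textbook results on row-wise i.i.d. real variables $W_1,\dots,W_n$ with $|W_i|\le M$.

* *Bernstein's inequality.* If $EW_1^2\le\sigma^2$, then $P(|n^{-1}\sum W_i-EW_1|>x)\le2\exp\{-nx^2/(2\sigma^2+2Mx)\}$ for $x>0$.
* *Lindeberg's theorem, bounded case.* If $M\to0$ and $n\operatorname{Var}W_1\to\sigma^2$, then $\sum(W_i-EW_i)\xrightarrow{d}N(0,\sigma^2)$.

### A.2. Three lemmata

**Lemma A1.** *For all $y\in I_T$, complex $|z|\le3$ and real $w$,*

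$$|hK_{y+hz}(y+hw)-\phi_y(w-z)|\le Che^{-|w|}.$$

*Each of the two terms on the left is at most $Ce^{-|w|}$ in modulus.*

**Proof.** Put $L(w):=K_{y+hz}(y+hw)/K_{y+hz}(y)$ and $L_0(w):=\phi_y(w-z)/\phi_y(z)$. The logarithmic derivative of $K_\zeta(u)$ in $u$ is $(\zeta-u)/\{b\,v(u)\}$. Therefore

$$L(w)=\exp\int_0^w\frac{z-s}{v(y+hs)}\,ds,\qquad L_0(w)=\exp\int_0^w\frac{z-s}{v(y)}\,ds,$$

except that $L(w)=0$ when $y+hw\notin(0,1)$.

Both integrands are bounded for $|s|\le6$. Since $v\le1/4$, their real parts are at most $-2s$ for $s\ge6$ and at least $2|s|$ for $s\le-6$. Thus $|L(w)|+|L_0(w)|\le Ce^{-w^2}$.

For $|s|\le h^{-1/3}$ we have $|1/v(y+hs)-1/v(y)|\le Ch|s|$. So for $|w|\le h^{-1/3}$ the two exponents differ by at most $Ch(1+|w|^3)$, which is bounded, and hence

$$|L(w)-L_0(w)|\le Ch(1+|w|^3)e^{-w^2}\le Che^{-|w|}.$$

The same bound holds for $|w|>h^{-1/3}$, since then $h|w|^3>1$.

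It follows that $\int L=\int L_0+O(h)$, where $|\int L_0|=1/|\phi_y(z)|$ is bounded away from zero. Both $K_{y+hz}$ and $\phi_y(\cdot-z)$ integrate to one, so

$$hK_{y+hz}(y+hw)=\frac{L(w)}{\int L},\qquad\phi_y(w-z)=\frac{L_0(w)}{\int L_0}.$$

Both assertions follow. ∎

**Lemma A2.** *Let $S:=\{y+hz:y\in I_T,\ z\in\mathbb C,\ |z|\le2\}$. Then $\sup_S|\hat f-E\hat f|=O(r)$ a.s.*

**Proof.** For $\zeta\in S$, Lemma A1 and the boundedness of $f$ give $|K_\zeta(Y)|\le C/h$ and $E|K_\zeta(Y)|^2\le C/h$. Apply Bernstein's inequality to the real and imaginary parts. Since $nhr^2=\ln n$ and $r\to0$, for a large enough constant $A$ and all large $n$,

$$P\{|\hat f(\zeta)-E\hat f(\zeta)|>Ar\}\le4\exp\left\{-\frac{A^2\ln n}{C(1+Ar)}\right\}\le4n^{-8}.$$

Take an $n^{-3}$-net of $S$ with $O(n^6)$ points. By the Borel–Cantelli lemma, the claim holds on the net. Lemma A1 and Cauchy's estimate on discs of radius $h$ give $|\partial_\zeta K_\zeta(u)|\le C/h^2\le Cn^2$ on the convex set $S$. Passing from the net to $S$ therefore adds only $O(1/n)=O(r)$. ∎

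**Lemma A3.** *Let $F(y):=\int_0^tK_y(u)\,du$ and $y^*:=t+(2t-1)b$. Then*

$$F(y^*-b)-2F(y^*)+F(y^*+b)=0.$$

**Proof.** With $p:=y/b+1$ and $q:=(1-y)/b+1$, differentiation in $u$ gives

$$\{uK_y(u)\}'=p\{K_y(u)-K_{y+b}(u)\},\qquad\{(1-u)K_y(u)\}'=q\{K_{y-b}(u)-K_y(u)\}.$$

Integrating over $(0,t)$, we obtain

$$F(y)-F(y+b)=\frac tpK_y(t),\qquad F(y-b)-F(y)=\frac{1-t}qK_y(t).$$

These are equal when $t=p/(p+q)=(y+b)/(1+2b)$, that is, when $y=y^*$. ∎

### A.3. Two propositions

Rescale the diagnostic function and its maximizer by setting

$$Q(z):=\frac{\hat J(t+hz)}{2\epsilon},\qquad\hat z:=\frac{\hat t_T-t}h .$$

The first proposition reduces $\hat z$ to the sample mean $Q'(0)$, and the second describes that mean.

**Proposition A1.** *Almost surely, $\hat z=-\{1+o(1)\}\,Q'(0)/\{d\,\phi''(0)\}$.*

**Proof.** Let $\omega(\delta):=\sup\{|g(y+s)-g(y)|:y\in I_T,\ |s|\le\delta\}$. By Assumption 2 and compactness, $\omega$ is bounded and $\omega(0^+)=0$. Hence $\int e^{-|w|}\omega(h|w|)\,dw\to0$. Lemmata A1 and A2 together with (2) now give, a.s. and uniformly in $y\in I_T$ and complex $|z|\le2$,

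$$\begin{aligned}\hat f(y+hz)&=\int\phi_y(w-z)f(y+hw)\,dw+o(1)\\&=g(y)+d\,\Phi_y\Big(\frac{t-y}h-z\Big)+o(1).\end{aligned}\tag{A.2}$$

Fix a sample path on which this holds. The remainder is holomorphic in $z$, so (A.1) applies to it. Apply $D$ to (A.2), first at $z=0$ for general $y$, and then at $y=t$ for general $z$. Since $\epsilon\to0$ and each derivative of $\phi_y$ is bounded on $\mathbb R$ uniformly in $y\in I_T$, we get

$$\frac{\hat J(y)}{2\epsilon}=d\,\phi_y\Big(\frac{y-t}h\Big)+o(1)\quad\text{uniformly on }I_T, \tag{A.3}$$

$$Q''(z)=d\,\phi''(z)+o(1)\quad\text{uniformly on }[-\tfrac12,\tfrac12]. \tag{A.4}$$

By (A.3), the inequality $|\hat J(\hat t_T)|\ge|\hat J(t)|$ yields $\phi_{\hat t_T}(\hat z)\ge\phi(0)-o(1)$. As $\phi_y(x)\le Ce^{-2x^2}$ for real $x$, the sequence $\hat z$ is bounded, and so $\hat t_T\to t$. Every limit point $z_0$ of $\hat z$ then satisfies $\phi(z_0)\ge\phi(0)$. Thus $\hat z\to0$.

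Eventually, therefore, $\hat t_T$ is interior to $I_T$ and $\hat J(\hat t_T)\ne0$, which forces $Q'(\hat z)=0$. The mean value theorem and (A.4) give $0=Q'(0)+\hat z\{d\,\phi''(0)+o(1)\}$. ∎

**Proposition A2.** *Let $\bar f:=\{f(t^-)+f(t^+)\}/2$. Then*

*(i) $EQ'(0)=-d\,\phi''(0)\{2t-1+o(1)\}h$;*

*(ii) $Q'(0)-EQ'(0)=O(r)$ a.s.;*

*(iii) $\sqrt{nh}\,\{Q'(0)-EQ'(0)\}\xrightarrow{d}N\big(0,\bar f\int(\phi'')^2\big)$.*

**Proof.** (i) Because $g$ is bounded and differentiable at $t$, the quotient $\{g(t+hw)-g(t)\}/h$ is bounded by $C|w|$ and tends to $g'(t)w$. Put $H(z):=F(t+hz)$. Then (2), the identity $\int K_\zeta=1$, Lemma A1 and dominated convergence give

$$E\hat f(t+hz)=g(t)+hg'(t)z+d\,H(z)+o(h)$$

uniformly in complex $|z|\le2$. Lemma A1 also gives $H(z)=\Phi(-z)+R(z)$, where $R$ is holomorphic and $O(h)$ on this disc. By (A.1), $R^{(3)}=O(h)$ and $H^{(4)}=O(1)$ on $[-1,1]$. In particular,

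$$H''(s)=-\phi'(s)+R''(0)+O(h|s|),\qquad -1\le s\le1. \tag{A.5}$$

Apply $D$ to the expansion of $E\hat f$ and differentiate at zero. The affine part disappears, and the remainder stays $o(h)$ by (A.1). Since $\phi'$ is odd, (A.5) yields

$$EQ'(0)=-\frac d{2\epsilon}\int_{-\epsilon}^\epsilon H''(s)\,ds+o(h)=-d\,R''(0)+o(h).$$

To identify $R''(0)$, let $z^*:=(2t-1)h$, so that $t+hz^*=y^*$. By Lemma A3, Taylor's theorem and (A.5),

$$\begin{aligned}0&=\frac{H(z^*-h)-2H(z^*)+H(z^*+h)}{h^2}\\&=H''(z^*)+O(h^2)=-\phi''(0)z^*+R''(0)+O(h^2).\end{aligned}$$

Hence $R''(0)=\phi''(0)(2t-1)h+O(h^2)$, which proves (i).

(ii) Apply (A.1) to $z\mapsto(\hat f-E\hat f)(t+hz)$ and use Lemma A2.

(iii) We have $Q'(0)=n^{-1}\sum_i\xi(Y_i)$, where $\xi(u):=(DG_u)'(0)$ and $G_u(z):=K_{t+hz}(u)$. Lemma A1 and (A.1) show that $|h\xi(t+hw)|\le Ce^{-|w|}$ and that, for each $w$,

$$h\xi(t+hw)=-\frac1{2\epsilon}\int_{-\epsilon}^\epsilon\phi''(w-s)\,ds+O(h)\to-\phi''(w).$$

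Thus $E\xi(Y)=O(1)$. By dominated convergence and the evenness of $\phi''$,

$$hE\xi(Y)^2=\int\{h\xi(t+hw)\}^2f(t+hw)\,dw\to\bar f\int(\phi'')^2 .$$

The variables $W_i:=\sqrt{h/n}\,\xi(Y_i)$ are bounded by $C/\sqrt{nh}\to0$, and $n\operatorname{Var}W_1$ tends to the same limit. Lindeberg's theorem gives (iii). ∎

### A.4. Proofs of Theorems 1 and 2

Let $Z_n:=-\sqrt{nh}\,\{Q'(0)-EQ'(0)\}/\{d\,\phi''(0)\}$. We have seen that $\hat t_T\to t$ a.s. Since $T^{-1}$ is differentiable at $t$, it follows that $\hat t_B-t_0=\{1+o(1)\}h\hat z/T'(t_0)$ a.s. Propositions A1 and A2(i) then give

$$\hat t_B-t_0=\frac{1+o(1)}{T'(t_0)}\left[\{2t-1+o(1)\}b+\sqrt{\frac{b^{1/2}}n}\,Z_n\right]\quad a.s. \tag{A.6}$$

By Proposition A2(ii), $Z_n=O(\sqrt{\ln n})$ a.s. This proves Theorem 1.

Next, $\int(\phi'')^2=3/\{8\sqrt\pi\,v(t)^{5/2}\}$ and $\phi''(0)^2=1/\{2\pi v(t)^3\}$. By Proposition A2(iii), $Z_n/T'(t_0)$ converges in distribution to a centered normal law with variance

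$$\frac{\bar f\int(\phi'')^2}{d^2\phi''(0)^2\,T'(t_0)^2}=\frac{3\sqrt{\pi v(t)}\;\bar f}{4d^2\,T'(t_0)^2}=V_B,$$

where the last equality uses (1). Theorem 2 follows from (A.6) and Slutsky's lemma. ∎

### A.5. Proof of Corollary 1

Let $U_n$ be the left-hand side in Theorem 2 and put $\lambda_n:=(nb^{3/2})^{1/2}$. The left-hand side of (4) equals

$$U_n+\lambda_n\{c_B-c_{FH}+o_p(1)\}.$$

Note that $c_{FH}>0$, and that $c_B=c_{FH}$ exactly when $T(t_0)=4/5$. In that case (4) is a restatement of Theorem 2. If instead $\lambda_n\to0$, then (4) follows from Slutsky's lemma.

In the remaining case, $c_B\ne c_{FH}$ and $\lambda_n\to\lambda\in(0,\infty]$ along some subsequence. Along it, the displayed quantity converges in distribution to $N(\lambda(c_B-c_{FH}),V_B)$ if $\lambda<\infty$, and it is not tight if $\lambda=\infty$. Either way, (4) fails for every choice of the $o_p(1)$ term. ∎
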